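# Limits of the Slack Variable Approach to the Generalized Nash Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap function method of Kubota and Fukushima applies to generalized Nash equilibrium problems whose shared constraints are linear equalities. Shared linear inequalities are brought into this form by slack variables. We study how far this device can be carried. We allow any convex reformulation with private variables and shared linear equalities that preserves the feasible profiles and the objective functions, and call it a lift. For semialgebraic lifts, we prove a lower bound on the number of equalities. For strongly monotone semialgebraic games with generic linear terms, we also bound from below the dimension of the set of profiles that such a lift turns into equilibria. Both bounds are minimum ranks $r(\cdot)$ of the kind used in factor analysis.

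The bounds are exact for one shared constraint $\frac12\langle u,Qu\rangle+\sum_{\nu=1}^N t^\nu\le\beta$, where player $\nu$ controls $(u^\nu,t^\nu)$ and $Q$ is positive definite. The least number of equalities is $1+r(Q)$. When the constraint binds, the least dimension is $N-1+r(Q^{-1})$, although the true equilibria have dimension at most $N-1$. For almost every $Q$ and players of equal size, the least dimension is at least $n-1-n/\sqrt N$, where $n$ is the total number of variables. We also give topological bounds that do not require semialgebraicity. They show that the original slack formulation is optimal for nondegenerate linear inequalities.

**Keywords.** Generalized Nash equilibrium problem, shared constraints, slack variables, lower bound, minimum rank factor analysis.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, the players must keep their joint strategy in a common convex set [7, 18]. Its solutions, the generalized Nash equilibria (GNEs), are the feasible zeros of the regularized gap function of Fukushima [9]. This function may be nonsmooth and may have stationary points that are not solutions. Harms, Kanzow and Stein [11] analyzed its smoothness, and Bigi and Passacantando [2] gave conditions under which its stationary points are solutions.

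Kubota and Fukushima [12] removed both difficulties, under a positive definiteness assumption, for games whose shared constraints are linear equalities. The individual constraints may be nonlinear, since they are handled by a barrier. To treat shared linear inequalities, they gave each player one slack variable per inequality. The new game retains all the original equilibria but acquires false ones, which an additional correction step is meant to eliminate. The resource-directed parametrization of Nabetani, Tseng and Fukushima [14] rests on a similar division of the constraints among the players.

Because the individual constraints may be nonlinear, this format leaves much freedom. In fact, every closed convex shared constraint can be put into it. Two questions then arise. How many shared equalities are needed, and how large must the equilibrium set of the new game be?

In this paper, we prove lower bounds for both quantities over all semialgebraic reformulations of this type that leave the objective functions unchanged (Theorem 4.1). We show that the bounds are exact for one convex quadratic inequality in which each player has a linear variable (Theorem 7.1). For one linear inequality, the formulation of [12] uses one equality and has an equilibrium set of dimension at most $N-1$. After an arbitrarily small generic quadratic term is added, and for many players of equal size, the unavoidable dimension is close to that of the whole strategy space. We also prove bounds without semialgebraicity (Theorems 5.1 and 5.2). They establish the optimality of the formulation of [12] for nondegenerate linear inequalities. They also yield games for which no reformulation has an equilibrium set of lower dimension than the one that freezes all players but one.

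We know of no earlier lower bounds for these reformulations. Yannakakis [20] and Gouveia, Parrilo and Thomas [10] measure a lifted description by the size of the cone that it uses, and equalities are free. Here the private convex sets are free and only the coupling is counted. Abelson [1] bounded the communication in smooth distributed computations by the rank of a matrix of mixed second derivatives. Pass [16] bounded the dimension of optimal multi-marginal couplings by the signature of the off-diagonal part of a Hessian. Our Theorem 5.1 combines his exchange argument with the Borsuk–Ulam theorem. The minimum rank in our exact formulas comes from the Frisch problem of factor analysis, surveyed by Ning, Georgiou, Tannenbaum and Boyd [15].

Our notation is as follows. Vectors and matrices are partitioned according to the players. A function is *separable* if it is a sum of functions of the individual blocks. For a symmetric matrix $S$, we write $S^\circ$ for $S$ with its diagonal blocks replaced by zero. The numbers of positive and negative eigenvalues of $S^\circ$ are $i_+(S)$ and $i_-(S)$. The Euclidean projection onto a closed convex set $B$ is $\Pi_B$, the relative interior is denoted by $\operatorname{ri}$, and $e:=(1,\dots,1)^\top\in\mathbb R^N$.

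## 2 GNEP and Its Equality Lifts

Let $N\ge2$, $x=(x^\nu)_{\nu=1}^N$ with $x^\nu\in\mathbb R^{n_\nu}$, and $n:=\sum_\nu n_\nu$. Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex. Given $q\in\mathbb R^n$, player $\nu$ solves

$$
\underset{x^\nu}{\text{minimize}}\quad \theta^\nu(x^\nu,x^{-\nu})+\langle q^\nu,x^\nu\rangle\qquad\text{subject to}\quad (x^\nu,x^{-\nu})\in X. \tag{1}
$$

Denote the set of GNEs by $G(q)$, and put $F:=(\nabla_{x^\nu}\theta^\nu)_{\nu=1}^N$. The following assumption is in force whenever equilibria are discussed.

**Assumption 2.1.** *The function $F:\mathbb R^n\to\mathbb R^n$ is continuous, strongly monotone and semialgebraic.*

It covers all quadratic games with a positive definite Jacobian $\nabla F$. For each nonempty closed convex set $B$, the variational inequality for $F+q$ on $B$ has a unique solution [8, Theorem 2.3.3], characterized by

$$
x=\Pi_B(x-F(x)-q). \tag{2}
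$$

For $B=X$ this is the normalized equilibrium $x(q)$, which depends continuously on $q$. Put

$$
c(q):=x(q)-F(x(q))-q .
$$

We say that the constraint *binds* at $q$ if $c(q)\notin X$. Equivalently, the unconstrained Nash equilibrium lies outside $X$.

**Definition 2.1.** A *lift* $L$ of $X$ with $m=m(L)$ equalities consists of a vector $b\in\mathbb R^m$ and convex sets $K_\nu\subseteq\mathbb R^{n_\nu}\times\mathbb R^m$, whose sections $K_\nu(w^\nu):=\{x^\nu\mid (x^\nu,w^\nu)\in K_\nu\}$ are closed, such that

$$
X=\Big\{x\ \Big|\ \text{there is } w \text{ with } (x^\nu,w^\nu)\in K_\nu \text{ for all }\nu \text{ and } \sum_\nu w^\nu=b\Big\}.
$$

The lift is *semialgebraic* if the sets $K_\nu$ are.

Any number of private slack variables can be accommodated. Suppose that the individual constraints are $(x^\nu,s^\nu)\in C_\nu$ and the shared equalities are $\sum_\nu(A_\nu x^\nu+A'_\nu s^\nu)=b$. Then we take for $K_\nu$ the image of $C_\nu$ under $(x^\nu,s^\nu)\mapsto(x^\nu,A_\nu x^\nu+A'_\nu s^\nu)$. Its sections are closed if $C_\nu$ is compact or polyhedral, or if $C_\nu$ is closed and $A'_\nu$ is injective. Lifts described by polynomial or semidefinite constraints, of any size and degree, are semialgebraic.

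In the *lifted game*, player $\nu$ minimizes the objective in (1) over $(x^\nu,w^\nu)\in K_\nu$, subject to the shared equalities $\sum_\nu w^\nu=b$. Define

$$
B(w):=\prod_\nu K_\nu(w^\nu),\qquad W:=\Big\{w\ \Big|\ \sum_\nu w^\nu=b,\ B(w)\ne\emptyset\Big\}.
$$

The set $W$ is convex, and $X=\bigcup_{w\in W}B(w)$. No player can change $w^\nu$ unilaterally. Hence the lifted game has exactly one equilibrium $(x,w)$ for each $w\in W$, and its $x$-part solves (2) with $B=B(w)$.

Let $E_L(q)\subseteq X$ be the set of these $x$-parts. Since the sets $B(w)$ cover $X$ and are contained in it, we have $G(q)\subseteq E_L(q)$. The remaining points of $E_L(q)$ are the *false equilibria*.

Every $X$ has a lift with $m(L)=n-n_1$ and $\dim W\le n-n_1$. Player 1 keeps a copy $s$ of $x^{-1}$ and obeys $(x^1,s)\in X$, while the shared equalities are $s=x^{-1}$. We call this the *freezing lift*, because none of the other players can move.

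We use the following standard facts [3, 6]. Semialgebraic sets are preserved by first-order definitions, and semialgebraic maps do not increase dimension. The dimension of the fibers of such a map is a semialgebraic function. If it is constant, the dimension of the domain is that of the image plus that of the fibers. The boundary of a semialgebraic subset of $\mathbb R^n$ is a null set, and a semialgebraic function on $\mathbb R^n$ is $C^2$ outside a closed null set.

In particular, for a semialgebraic lift,

$$
\dim E_L(q)\le\dim W\qquad\text{for all } q. \tag{3}
$$

We call $q$ *regular* for such a lift if $\dim E_L(\cdot)$ is constant near $q$. Almost every $q$ is regular.

## 3 Minimum Rank and Separable Envelopes

For a positive semidefinite matrix $S$, define

$$
r(S):=\min\{\operatorname{rank}(S-D)\mid D\text{ is block diagonal},\ 0\preceq D\preceq S\}.
$$

For blocks of size one this is the Frisch minimum rank. Clearly $r(\mu S)=r(S)$ for $\mu>0$. Part (a) of the next lemma is the block version of [15, Proposition 1].

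**Lemma 3.1.** *(a) The function $r$ is lower semicontinuous.*

*(b) For $S\succeq0$, we have $r(I-(I+S)^{-1})=r(S)$. For $S\succ0$, we have $r((I+S)^{-1})=r(S^{-1})$.*

*Proof.* (a) If $S_j\to S$, the optimal matrices $D_j$ are bounded, and each of their limit points is admissible for $S$. The claim follows from the lower semicontinuity of the rank.

(b) The map $\Phi(S):=I-(I+S)^{-1}$ is a bijection from $\{S\succeq0\}$ onto $\{0\preceq S\prec I\}$. Both $\Phi$ and its inverse preserve the semidefinite order and block diagonal form. Moreover,

$$
\Phi(S)-\Phi(D)=(I+D)^{-1}(S-D)(I+S)^{-1}
$$

has the same rank as $S-D$. This proves the first identity. The second follows from $(I+S)^{-1}=\Phi(S^{-1})$. ∎

We associate with $X$ the two convex functions

$$
f_1(c):=\tfrac12\operatorname{dist}(c,X)^2,\qquad f_2(c):=\max_{x\in X}\big\{\langle c,x\rangle-\tfrac12\|x\|^2\big\}=\tfrac12\|c\|^2-f_1(c).
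$$

Their gradients are $c-\Pi_X(c)$ and $\Pi_X(c)$. We call $c$ a *smooth point* if $\Pi_X$ is continuously differentiable near $c$, and we write $J(c)$ for its Jacobian. At such a point,

$$
\nabla^2f_1(c)=I-J(c)\succeq0,\qquad \nabla^2f_2(c)=J(c)\succeq0 .
$$

**Definition 3.1.** A family $\{\varphi_p\}_{p\in P}$ of functions on $\mathbb R^n$, indexed by a finite-dimensional convex set $P$, is a *separable envelope* of $f$ if the following conditions hold.

1. Each $\varphi_p$ is separable, convex and differentiable, with a 1-Lipschitz gradient.
2. For each $c$, the function $p\mapsto\varphi_p(c)$ is convex.
3. For each $c$, we have $f(c)=\min_{p\in P}\varphi_p(c)$, and the minimum is attained.

A lift provides one envelope indexed by allocations and another indexed by multipliers.

**Lemma 3.2.** *Let $L$ be a lift of $X$. The functions $\varphi_w(c):=\frac12\operatorname{dist}(c,B(w))^2$, $w\in W$, form a separable envelope of $f_1$. The function $f_2$ has a separable envelope indexed by a convex subset of $\mathbb R^{m(L)}$. If $L$ is semialgebraic, both envelopes are semialgebraic jointly in the index and in $c$.*

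*Proof.* The first statement holds because the sets $B(w)$ are closed convex products, the mapping $B$ has a convex graph, and $X=\bigcup_{w\in W}B(w)$.

For the second, let $Z$ be the feasible set of the lifted game, and let $K'_\nu$ be its projection onto the variables of player $\nu$. Then $Z$ is the intersection of $\prod_\nu K'_\nu$ with the affine set $\{\sum_\nu w^\nu=b\}$. A linear map takes the relative interior of a convex set onto that of its image, so every point of $\operatorname{ri}Z$ belongs to $\operatorname{ri}\prod_\nu K'_\nu$.

A convex program with affine constraints, a finite value, and a feasible point in the relative interior of its domain has a Kuhn–Tucker vector [17, Theorem 28.2]. Therefore $f_2(c)=\min_\lambda\psi_\lambda(c)$, where

$$
\psi_\lambda(c):=\langle\lambda,b\rangle+\sum_\nu\ \sup_{(x^\nu,w^\nu)\in K'_\nu}\big\{\langle c^\nu,x^\nu\rangle-\tfrac12\|x^\nu\|^2-\langle\lambda,w^\nu\rangle\big\}.
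$$

The $\nu$th supremum is the conjugate of $h_\nu+\frac12\|\cdot\|^2$, where

$$
h_\nu(x^\nu):=\inf\{\langle\lambda,w^\nu\rangle\mid(x^\nu,w^\nu)\in K'_\nu\}
$$

is convex. If $\psi_\lambda$ is finite at one point, then every $h_\nu$ is proper. The conjugate of a proper 1-strongly convex function is finite everywhere and has a 1-Lipschitz gradient, so the same is true of $\psi_\lambda$. Since $\psi_\lambda(c)$ is convex in $\lambda$, these $\lambda$ form a convex set, which we take as the index set.

All the definitions are first-order, which gives the last statement. ∎

## 4 Lower Bounds for Semialgebraic Lifts

The main step is to show that the gradients of an envelope fill a set of large dimension. A member of the envelope need not be twice differentiable where it touches $f$. We therefore pass to nearby points, as in Jensen's lemma from the theory of viscosity solutions [4, Lemma A.3], and return by means of a Whitney stratification.

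We use the stratification theorem in the following form [6, 4.8]. Given finitely many semialgebraic subsets of a Euclidean space, the space can be partitioned into finitely many semialgebraic $C^1$ manifolds, called strata, so that each given set is a union of strata and Whitney's condition (a) holds. This condition says that if points $z_j$ of a stratum $\Sigma$ converge to a point $z_0$ of a stratum $\Sigma_0$, and the tangent spaces $T_{z_j}\Sigma$ converge to $T$, then $T\supseteq T_{z_0}\Sigma_0$.

**Lemma 4.1.** *Let $f\in\{f_1,f_2\}$ have a semialgebraic separable envelope $\{\varphi_p\}_{p\in P}$, and put*

$$
\Gamma:=\{(c,\nabla\varphi_p(c))\mid c\in\mathbb R^n,\ p\in P\}.
$$

*If $\bar c$ is a smooth point and $O$ is an open ball containing $(\bar c,\nabla f(\bar c))$, then*

$$
\dim(\Gamma\cap O)\ge n+r(I-\nabla^2f(\bar c)).
$$

*Proof.* Choose an open ball $U$ about $\bar c$ so small that $f$ is $C^2$ on $U$, the graph $\Gamma_0$ of $\nabla f$ over $U$ lies in $O$, and

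$$
r(I-\nabla^2f(c))\ge r(I-\nabla^2f(\bar c)),\qquad c\in U. \tag{4}
$$

The last requirement can be met by Lemma 3.1(a). Stratify $\mathbb R^{2n}$ so that $\Gamma$ and $\Gamma_0$ are unions of strata. The manifold $\Gamma_0$ contains a stratum $\Sigma_0$ of dimension $n$. Take $z_0=(c_0,\nabla f(c_0))\in\Sigma_0$ and put $H:=\nabla^2f(c_0)$. Then $T_{z_0}\Sigma_0$ is the graph of $H$.

Let $\varphi$ be a member of the envelope with $\varphi(c_0)=f(c_0)$. Since $\varphi\ge f$, we have $\nabla\varphi(c_0)=\nabla f(c_0)$. Let $U'$ be the set of points of $U$ near which $\varphi$ is $C^2$ and the graph of $\nabla\varphi$ stays in a single stratum. By semialgebraicity, $U\setminus U'$ is a null set.

Consider

$$
\chi(c):=\varphi(c)-f(c)+\|c-c_0\|^4
$$

on a closed ball in $U$ with center $c_0$ and radius $\delta$. It vanishes at $c_0$ and is at least $\delta^4$ on the boundary. Hence, for $\|a\|<\delta^3$, the function $\chi-\langle a,\cdot\rangle$ attains its minimum over the ball at an interior point, where $\nabla\chi=a$. The Lipschitz map $\nabla\chi$ takes the set of these minimizers onto an open ball. This set is therefore not null, and it meets $U'$. At a common point we have $\nabla^2\chi\succeq0$.

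Letting $\delta\to0$, we obtain points $c_j\in U'$ with $c_j\to c_0$ and $\nabla^2\chi(c_j)\succeq0$. The matrices $D_j:=\nabla^2\varphi(c_j)$ are block diagonal and satisfy $0\preceq D_j\preceq I$. Along a subsequence they converge to a block diagonal matrix $D$ with

$$
H\preceq D\preceq I. \tag{5}
$$

Along a further subsequence, the points $z_j:=(c_j,\nabla\varphi(c_j))$ lie in one stratum $\Sigma\subseteq\Gamma$, and $T_{z_j}\Sigma$ converges to a subspace $T$.

By the definition of $U'$, the space $T_{z_j}\Sigma$ contains the graph of $D_j$. Thus $T$ contains the graph of $D$. Since $z_j\to z_0$, Whitney's condition shows that $T$ also contains the graph of $H$. The stratum $\Sigma$ meets $O$, and so

$$
\dim(\Gamma\cap O)\ge\dim T\ge n+\operatorname{rank}(D-H).
$$

By (5), the matrix $I-D$ is admissible in the definition of $r(I-H)$. Hence $\operatorname{rank}(D-H)\ge r(I-H)$, and (4) completes the proof. ∎

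**Theorem 4.1.** *Let $L$ be a semialgebraic lift of $X$.*

*(a) For every smooth point $c$,*

$$
m(L)\ge r(I-J(c)).
$$

*(b) Let Assumption 2.1 hold. If $q$ is regular and $c(q)$ is a smooth point, then*

$$
\dim E_L(q)\ge r\big(J(c(q))\big).
$$

*Proof.* (a) Apply Lemma 4.1 to the envelope of $f_2$ in Lemma 3.2. Here $\Gamma$ is a semialgebraic image of a subset of $\mathbb R^n\times\mathbb R^{m(L)}$, so $\dim\Gamma\le n+m(L)$.

(b) Now let $\Gamma$ belong to the envelope of $f_1$. A pair $(c,y)$ lies in $\Gamma$ exactly when $c-y=\Pi_{B(w)}(c)$ for some $w\in W$. The map

$$
\Psi(c,y):=\big(-y-F(c-y),\ c-y\big)
$$

is a semialgebraic homeomorphism of $\mathbb R^{2n}$, with inverse $(q',x)\mapsto(x-F(x)-q',\,-F(x)-q')$. By (2),

$$
\Psi(\Gamma)=\{(q',x)\mid x\in E_L(q')\}.
$$

Moreover, $\Psi$ sends $(c(q),\nabla f_1(c(q)))$ to $(q,x(q))$.

Let $V$ be an open ball about $q$ on which $\dim E_L(\cdot)$ is constant. The set $\Psi(\Gamma)\cap(V\times\mathbb R^n)$ has dimension $n+\dim E_L(q)$. By Lemma 4.1, its dimension is at least $n+r(J(c(q)))$. ∎

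## 5 Lower Bounds for Arbitrary Lifts

In this section neither the sets nor the lifts need be semialgebraic. Stratification is replaced by a continuous choice of almost touching functions.

**Lemma 5.1.** *Let $\{\varphi_p\}_{p\in P}$ be a separable envelope of a continuous function $f$. For every compact set $C\subseteq\mathbb R^n$ and every $\varepsilon>0$, there is a continuous map $p:C\to\operatorname{ri}P$ such that $\varphi_{p(c)}(c)<f(c)+\varepsilon$ on $C$.*

*Proof.* Given $c$, move a minimizing index slightly toward a point of $\operatorname{ri}P$. By convexity in $p$, this gives an index in $\operatorname{ri}P$ that satisfies the strict inequality at $c$, and hence near $c$. Cover $C$ by finitely many such neighborhoods and average the indices with a subordinate partition of unity. Convexity in $p$ preserves the inequality. ∎

The first theorem applies also to approximations of $X$.

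**Theorem 5.1.** *Let $\bar c$ be a smooth point for $X$. There is an $\varepsilon>0$ with the following property. If $X'$ is a nonempty closed convex set and $|\frac12\operatorname{dist}(c,X')^2-f_1(c)|\le\varepsilon$ for $\|c-\bar c\|\le1$, then every lift $L$ of $X'$ satisfies*

$$
m(L)\ge i_-(J(\bar c)),\qquad \dim W\ge i_+(J(\bar c)).
$$

*Proof.* Let $f\in\{f_1,f_2\}$ and $H:=\nabla^2f(\bar c)$, and let $\tilde f$ be the corresponding function for $X'$. By Lemma 3.2, it suffices to show that every separable envelope $\{\varphi_p\}_{p\in P}$ of $\tilde f$ has $\dim P\ge i_-(H)$. We may assume $i_-(H)\ge1$. Let $V$ be a subspace of dimension $i_-(H)$ on which $H^\circ$ is negative definite.

For any function $\varphi$, put

$$
\Delta_\varphi(h):=2^{-N}\sum_{s\in\{-1,1\}^N}\varphi\big(\bar c+(s_\nu h^\nu)_{\nu=1}^N\big)-\tfrac12\big(\varphi(\bar c+h)+\varphi(\bar c-h)\big).
$$

This vanishes when $\varphi$ is separable. Taylor's formula gives

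$$
\Delta_f(h)=-\tfrac12\langle h,H^\circ h\rangle+o(\|h\|^2).
$$

Choose $\delta\in(0,1]$ and $\varepsilon>0$ such that $\Delta_f\ge3\varepsilon$ on the sphere of radius $\delta$ in $V$. Then $\Delta_{\tilde f}\ge\varepsilon$ on this sphere.

Let $p(\cdot)$ be given by Lemma 5.1 for $\tilde f$ on the closed unit ball about $\bar c$. If $\dim P<\dim V$, the Borsuk–Ulam theorem gives a point $h$ of the sphere with $p(\bar c+h)=p(\bar c-h)$. The function $\varphi$ with this index satisfies $\varphi\ge\tilde f$ everywhere and $\varphi<\tilde f+\varepsilon$ at $\bar c\pm h$. Hence

$$
\Delta_{\tilde f}(h)<\Delta_\varphi(h)+\varepsilon=\varepsilon,
$$

a contradiction. The smaller of the values of $\varepsilon$ obtained for $f_1$ and $f_2$ serves for both. ∎

The second theorem concerns the equilibrium profiles themselves, for the game in which player $\nu$ minimizes $\frac12\|x^\nu-\bar c^\nu\|^2$.

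**Theorem 5.2.** *Let $F(x)=x$ and $q=-\bar c$, where $\bar c$ is a smooth point. Put $H:=I-J(\bar c)$, and let $V$ be a subspace on which $H+H^\circ$ is negative definite. Then, for every lift $L$ of $X$, the orthogonal projection of $E_L(q)$ onto $V$ has nonempty interior in $V$. In particular, $E_L(q)$ has Hausdorff dimension at least $\dim V$.*

*Proof.* Write $f:=f_1$. Let $h_{[\nu]}$ be the vector obtained from $h$ by setting all blocks except the $\nu$th to zero. Taylor's formula gives

$$
\sum_\nu\big[f(\bar c+h)-f(\bar c+h-h_{[\nu]})\big]=\langle\nabla f(\bar c),h\rangle+\tfrac12\langle h,(H+H^\circ)h\rangle+o(\|h\|^2). \tag{6}
$$

Choose $\delta,\varepsilon>0$ such that (6) is at most $\langle\nabla f(\bar c),h\rangle-2N\varepsilon$ for all $h\in V$ with $\|h\|=\delta$. Apply Lemma 5.1 to the envelope $\{\varphi_w\}$ on the closed ball of radius $\delta$ about $\bar c$.

For such an $h$, let $\varphi:=\varphi_{p(\bar c+h)}$. Convexity and separability give

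$$
\begin{aligned}
\langle\nabla\varphi(\bar c),h\rangle&\le\varphi(\bar c+h)-\varphi(\bar c)=\sum_\nu\big[\varphi(\bar c+h)-\varphi(\bar c+h-h_{[\nu]})\big]\\
&\le\sum_\nu\big[f(\bar c+h)-f(\bar c+h-h_{[\nu]})\big]+N\varepsilon\le\langle\nabla f(\bar c),h\rangle-N\varepsilon .
\end{aligned}
$$

Thus the map

$$
\xi(h):=\nabla f(\bar c)-\nabla\varphi_{p(\bar c+h)}(\bar c)=\Pi_{B(p(\bar c+h))}(\bar c)-\Pi_X(\bar c),
$$

defined on the ball of radius $\delta$ in $V$, satisfies $\langle\xi(h),h\rangle\ge N\varepsilon$ on the boundary sphere. Its values lie in $E_L(q)-\Pi_X(\bar c)$.

The map $\xi$ is continuous. Indeed, $w\mapsto\varphi_w(c)$ is convex and hence continuous on $\operatorname{ri}W$, and pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of the gradients [17, Theorem 25.7].

For $a\in V$ with $\|a\|<N\varepsilon/\delta$, the vector field $\Pi_V\xi-a$ points strictly outward on the sphere. By Brouwer's theorem it has a zero in the ball. This proves the assertion. ∎

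## 6 GNEP with Shared Linear Inequality Constraints

Let $C:=\prod_\nu C_\nu$, where each $C_\nu\subseteq\mathbb R^{n_\nu}$ is closed and convex, and consider

$$
X=\{x\in C\mid Ax\le b\},\qquad A=(A_1,\dots,A_N)\in\mathbb R^{m_0\times n}.
$$

The slack formulation of [12, Section 7] is the lift

$$
K_\nu=\{(x^\nu,w^\nu)\mid x^\nu\in C_\nu,\ A_\nu x^\nu\le w^\nu\}.
$$

It has $m_0$ equalities and $\dim W\le(N-1)m_0$. We show that neither number can be reduced. The rank hypothesis below is Assumption 5.2 of [12].

**Theorem 6.1.** *Suppose that each $A_\nu$ has rank $m_0$ and that $A\bar x=b$ for some $\bar x\in\operatorname{int}C$. Then every lift $L$ of $X$ satisfies*

$$
m(L)\ge m_0,\qquad\dim W\ge(N-1)m_0 .
$$

*Let $\Omega$ be the nonempty open set of all $q$ such that $c(q)=x+A^\top\lambda$ for some $x\in\operatorname{int}C$ with $Ax=b$ and some $\lambda>0$. If $L$ is semialgebraic, then $\dim E_L(q)\ge(N-1)m_0$ for almost every $q\in\Omega$. If $F(x)=x$, the same bound holds in Hausdorff dimension for every lift and every $q\in\Omega$.*

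*Proof.* The points $x+A^\top\lambda$ in the statement form an open set, on which $\Pi_X$ coincides with the projection onto $\{Ax=b\}$. Hence $\Omega$ is open. It contains $-F(\bar x)-A^\top\lambda$ for every $\lambda>0$.

At these points, $J=I-H$ with $H=A^\top(AA^\top)^{-1}A$. Put $\zeta^\nu:=(AA^\top)^{-1/2}A_\nu h^\nu$. The map $h\mapsto\zeta$ is onto $\mathbb R^{Nm_0}$, and

$$
\langle h,Hh\rangle=\Big\|\sum_\nu\zeta^\nu\Big\|^2,\qquad\langle h,J^\circ h\rangle=\sum_\nu\|\zeta^\nu\|^2-\Big\|\sum_\nu\zeta^\nu\Big\|^2 .
$$

Therefore $i_-(J)=m_0$ and $i_+(J)=(N-1)m_0$. Theorem 5.1 gives the first assertion.

If $D$ is block diagonal and $0\preceq D\preceq J$, its range lies in $\ker A$, and therefore in $\prod_\nu\ker A_\nu$. Thus

$$
\operatorname{rank}(J-D)\ge(n-m_0)-(n-Nm_0)=(N-1)m_0,
$$

and Theorem 4.1(b) gives the second assertion.

For the last one, let $V$ be a complement of $\prod_\nu\ker A_\nu$ in $\ker A$. It has dimension $(N-1)m_0$, and $\langle h,(H+H^\circ)h\rangle=-\sum_\nu\|\zeta^\nu\|^2<0$ for nonzero $h\in V$. Apply Theorem 5.2. ∎

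## 7 Extension to a Shared Nonlinear Constraint

Let $x^\nu=(u^\nu,t^\nu)\in\mathbb R^{k_\nu}\times\mathbb R$ with $k_\nu\ge1$. Put $\ell:=\sum_\nu k_\nu$, so that $n=\ell+N$. For a convex $C^2$ function $g:\mathbb R^\ell\to\mathbb R$, consider

$$
X_g:=\Big\{(u,t)\ \Big|\ g(u)+\sum_\nu t^\nu\le\beta\Big\}. \tag{7}
$$

This is a budget constraint in which the activities $u$ cause a joint cost $g(u)$. We write $X_Q$ when $g(u)=\frac12\langle u,Qu\rangle$.

Given $\bar u$, we may arrange that $\nabla g(\bar u)=0$ by using $t^\nu+\langle\nabla_{u^\nu}g(\bar u),u^\nu\rangle$ as a new variable in place of $t^\nu$. This is a block diagonal linear substitution $x=T\tilde x$. It replaces $F$ by $T^\top F(T\,\cdot)$ and $q$ by $T^\top q$. It preserves $\nabla^2g$, Assumption 2.1, lifts, normalized equilibria, regularity, binding, and all the dimensions considered. We call this *centering at $\bar u$*.

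**Lemma 7.1.** *Let $(\bar u,\bar t)$ be a boundary point of $X_g$ with $\nabla g(\bar u)=0$. Put $Q:=\nabla^2g(\bar u)$ and $c:=(\bar u,\bar t+\mu e)$, where $\mu>0$. Then $c$ is a smooth point and, in the variables $(u,t)$,*

$$
J:=J(c)=(I+\mu Q)^{-1}\oplus\big(I-ee^\top/N\big). \tag{8}
$$

*Moreover, $r(I-J)=1+r(Q)$. If $Q\succ0$, then $r(J)=N-1+r(Q^{-1})$. For all sufficiently small $\mu$,*

$$
i_-(J)\ge1+i_+(Q),\qquad i_+(J)\ge N-1+i_-(Q).
$$

*Proof.* The projection of a point $(c_u,c_t)\notin X_g$ and its positive multiplier are determined by

$$
u+\mu\nabla g(u)=c_u,\qquad t+\mu e=c_t,\qquad g(u)+\langle e,t\rangle=\beta .
$$

At the given point, the linearized system is

$$
(I+\mu Q)\,du=dc_u,\qquad dt+e\,d\mu=dc_t,\qquad\langle e,dt\rangle=0 .
$$

It is nonsingular, so the implicit function theorem gives smoothness and (8).

Each of $J$ and $I-J$ annihilates a vector $(0,\tau)$ with all $\tau^\nu\ne0$. For $J$ take $\tau=e$, and for $I-J$ take $\tau=(1,\dots,1,1-N)$. A positive semidefinite matrix $D$ below either matrix annihilates the same vector. If $D$ is block diagonal, it then annihilates every $t$-coordinate vector, and so $D=D'\oplus0$. Consequently,

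$$
r(J)=r\big((I+\mu Q)^{-1}\big)+N-1,\qquad r(I-J)=r\big(I-(I+\mu Q)^{-1}\big)+1 .
$$

Lemma 3.1(b) gives the stated ranks.

Finally,

$$
J^\circ=\big(-\mu Q^\circ+O(\mu^2)\big)\oplus\tfrac1N(I-ee^\top),
$$

and $I-ee^\top$ has one negative and $N-1$ positive eigenvalues. This gives the last assertion. ∎

We can now determine both optimal values for a quadratic constraint.

**Theorem 7.1.** *Let $X=X_Q$ with $Q\succeq0$, and let Assumption 2.1 hold.*

*(a) The least number of equalities in a semialgebraic lift is $1+r(Q)$.*

*(b) Suppose $Q\succ0$. Every semialgebraic lift satisfies*

$$
\dim E_L(q)\ge N-1+r(Q^{-1})
$$

*for almost every $q$ at which the constraint binds. There is a semialgebraic lift, independent of the objective functions, for which the reverse inequality holds for all $q$.*

*(c) For almost every $q$, we have $\dim G(q)\le N-1$.*

*Proof.* (a) The lower bound follows from Theorem 4.1(a) and Lemma 7.1 with $\bar u=0$.

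To attain it, write $Q=D+A^\top A$, where $D\succeq0$ has diagonal blocks $D_\nu$ and no others, and $A=(A_1,\dots,A_N)$ has $r(Q)$ rows. Let $w^\nu=(\omega^\nu,\tau^\nu)\in\mathbb R^{r(Q)}\times\mathbb R$, and define

$$
\begin{aligned}
K_1&:\quad t^1+\tfrac12\langle u^1,D_1u^1\rangle+\tfrac12\|A_1u^1-\omega^1\|^2\le\tau^1,\\
K_\nu&:\quad t^\nu+\tfrac12\langle u^\nu,D_\nu u^\nu\rangle\le\tau^\nu,\quad\omega^\nu=A_\nu u^\nu\qquad(\nu\ge2).
\end{aligned}
$$

The shared equalities are $\sum_\nu\omega^\nu=0$ and $\sum_\nu\tau^\nu=\beta$. They force $A_1u^1-\omega^1=Au$. Suitable numbers $\tau^\nu$ therefore exist exactly when $x\in X_Q$.

(b) Let $q$ be regular, and let the constraint bind at $q$. After centering at the $u$-part of $x(q)$, the point $c(q)$ has the form in Lemma 7.1. Theorem 4.1(b) then gives the lower bound.

To attain it, write $Q^{-1}=D+RR^\top$, where $D\succeq0$ is block diagonal and $R$ has $r(Q^{-1})$ columns and row blocks $R_\nu$. The formula for the least-norm solution of a linear system gives

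$$
\langle u,Qu\rangle=\min\{\|v\|^2+\|z\|^2\mid u=D^{1/2}v+Rz\}. \tag{9}
$$

Give player $\nu$ slack variables $(z^\nu,\tau^\nu)$. As the individual constraint, require that

$$
u^\nu=D_\nu^{1/2}v^\nu+R_\nu z^\nu,\qquad t^\nu+\tfrac12\|v^\nu\|^2+\tfrac1{2N}\|z^\nu\|^2\le\tau^\nu\qquad\text{for some }v^\nu .
$$

This defines a convex semialgebraic set. It is closed, because the inequality bounds $v^\nu$ in terms of the other variables.

The shared equalities are $z^1=\dots=z^N$ and $\sum_\nu\tau^\nu=\beta$. Each player's contribution to them is an injective linear function of $(z^\nu,\tau^\nu)$. By (9) we obtain a lift of $X_Q$. Its allocations are parametrized by the common vector $z$ and by $\tau$ with $\sum_\nu\tau^\nu=\beta$. Hence $\dim W\le r(Q^{-1})+N-1$, and (3) gives the claim.

(c) Let $\gamma(x)$ be the left-hand side of the inequality in (7). Since $\nabla_{x^\nu}\gamma\ne0$, every GNE satisfies

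$$
q=-F(x)-\big(\mu_\nu\nabla_{x^\nu}\gamma(x)\big)_{\nu=1}^N
$$

with multipliers $\mu_\nu\ge0$, all of which vanish unless $\gamma(x)=\beta$. The admissible pairs $(x,\mu)$ form a set of dimension $n+N-1$. The graph of $G$ is contained in a semialgebraic image of this set. Its fibers thus have dimension at most $N-1$ for almost every $q$. ∎

The count in part (c) agrees with the generic structure theory of Dorsch, Jongen and Shikhman [5]. If $Q\succ0$ is not block diagonal, then $r(Q^{-1})\ge1$. In that case, parts (b) and (c) show that the false equilibria alone have dimension at least $N-1+r(Q^{-1})$ for almost every $q$ at which the constraint binds.

Write

$$
m^*(Q):=1+r(Q),\qquad d^*(Q):=N-1+r(Q^{-1})
$$

for the two optimal values. Neither changes when $Q$ is multiplied by a positive number, however small.

**Corollary 7.1.** *(a) If $k_\nu=k$ for all $\nu$, then for almost every $Q\succ0$,*

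$$
m^*(Q)\ge1+Nk-\frac n{\sqrt N},\qquad d^*(Q)\ge n-1-\frac n{\sqrt N}.
$$

*(b) If $Q\succ0$ and each block column of $Q^\circ$ has full column rank, then*

$$
m^*(Q)+d^*(Q)\ge n .
$$

*(c) Computing $m^*(Q)$ for $Q\succeq0$ is NP-hard, even when all $k_\nu=1$.*

*Proof.* (a) We use Ledermann's dimension count [13]. The positive semidefinite matrices of rank at most $j$ have codimension $(\ell-j)(\ell-j+1)/2$ among the symmetric matrices of order $\ell$. The block diagonal matrices have dimension $Nk(k+1)/2$. Hence, for $j\le\ell$, the set $\{Q\mid r(Q)\le j\}$ is null if $(\ell-j)^2>Nk(k+1)$. For almost every $Q$, it follows that

$$
r(Q)\ge\ell-\sqrt{Nk(k+1)}\ge\ell-n/\sqrt N .
$$

Inversion is a diffeomorphism of the positive definite cone, so the same bound holds for $r(Q^{-1})$.

(b) Let $D$ and $D'$ be optimal in the definitions of $r(Q)$ and $r(Q^{-1})$. The subspaces

$$
\{h\mid Qh=Dh\}\qquad\text{and}\qquad\{h\mid h=D'Qh\}
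$$

have dimensions $\ell-r(Q)$ and $\ell-r(Q^{-1})$. It suffices to show that they meet only at zero, since then $r(Q)+r(Q^{-1})\ge\ell$.

A common vector $h$ satisfies $h=D'Dh$. As $D$ and $D'$ are block diagonal, each $v:=h_{[\nu]}$ satisfies $v=D'y$ with $y:=Dv$. From $0\preceq Q^{1/2}D'Q^{1/2}\preceq I$ we get $D'QD'\preceq D'$. Thus

$$
\langle v,Qv\rangle\le\langle y,D'y\rangle=\langle v,Dv\rangle .
$$

Since $Q-D\succeq0$, this gives $Qv=Dv$, and so $Q^\circ v=0$. The rank hypothesis yields $h^\nu=0$ for every $\nu$.

(c) Tunçel, Vavasis and Xu [19, Theorem 3.10] proved that computing $r(Q)$ for $Q\succeq0$ and blocks of size one is NP-hard. ∎

For lifts that need not be semialgebraic, we can still say exactly when one equality suffices.

**Theorem 7.2.** *Let $g$ be convex and $C^2$. For every lift $L$ of $X_g$ and every $u$,*

$$
m(L)\ge1+i_+(\nabla^2g(u)),\qquad\dim W\ge N-1+i_-(\nabla^2g(u)).
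$$

*In particular, $X_g$ has a lift with one equality if and only if $g$ is separable.*

*Proof.* Center at $u$, and apply Lemma 7.1 and Theorem 5.1. If $g$ is not separable, then $(\nabla^2g(u))^\circ\ne0$ for some $u$. This matrix has trace zero and hence a positive eigenvalue, so $m(L)\ge2$. If $g=\sum_\nu g_\nu$, the constraints $g_\nu(u^\nu)+t^\nu\le w^\nu$ and $\sum_\nu w^\nu=\beta$ form a lift. ∎

**Remark 7.1.** The unboundedness of $X_Q$ plays no role. Intersect it with a product $C$ of closed convex semialgebraic sets whose interior meets the boundary of $X_Q$. Theorem 7.1(a) remains valid, and so does part (b), with its lower bound restricted to those $q$ for which $x(q)\in\operatorname{int}C$. Indeed, the projection is unchanged near the points used in the lower bounds, and the individual constraints can be added to the sets $K_\nu$ in the constructions.

## 8 Examples

In both examples, $k_\nu=k$ for all $\nu$, and $\eta>0$ is arbitrary. For $\eta=0$ the constraint is linear, and the formulation of [12] has one equality and $\dim E_L(q)\le N-1$.

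**Example 1.** Consider the congestion constraint

$$
\sum_\nu t^\nu+\frac\eta2\Big(\sum_\nu\|u^\nu\|^2+2\Big\|\sum_\nu u^\nu\Big\|^2\Big)\le\beta .
$$

Here $Q=\eta(I+2ee^\top)\otimes I_k$, so $r(Q)\le k$. Corollary 7.1(b) gives

$$
d^*(Q)\ge n-(k+1)=n-n_1,
$$

and the freezing lift attains this value. With $N=10$ and $k=4$, there are 50 variables. For almost every $q$ at which the constraint binds, the GNEs have dimension at most 9, whereas every semialgebraic lift produces a set of dimension at least 45.

For the games with $F(x)=x$, semialgebraicity can be dropped on an open set of parameters. Take $c$ as in Lemma 7.1 with $\bar u=0$, put $H:=I-J(c)$, and let

$$
V:=\Big\{(h,\tau)\ \Big|\ \sum_\nu h^\nu=0,\ \sum_\nu\tau^\nu=0\Big\}.
$$

This subspace has dimension $n-n_1$. By (8), the quadratic form of $H+H^\circ$ on $V$ is

$$
\big(-\mu\eta+O(\mu^2)\big)\|h\|^2-\tfrac1N\|\tau\|^2 .
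$$

It is negative definite for small $\mu>0$, and it remains so when $c$ is perturbed. By Theorem 5.2, there is a nonempty open set of $q$ on which $E_L(q)$ has Hausdorff dimension at least $n-n_1$ for every lift $L$.

**Example 2.** Consider a constraint that charges for differences between the players:

$$
\sum_\nu t^\nu+\frac\eta2\Big(\sum_\nu\|u^\nu\|^2+\sum_{\nu<\nu'}\|u^\nu-u^{\nu'}\|^2\Big)\le\beta .
$$

Here $Q=\eta\big((N+1)I-ee^\top\big)\otimes I_k$. The matrix $Q-\eta I$ is positive semidefinite of rank $(N-1)k$. Also, $Q^\circ=\eta(I-ee^\top)\otimes I_k$ has $(N-1)k$ positive eigenvalues. By Theorems 7.1(a) and 7.2, the least number of equalities over all lifts, semialgebraic or not, is exactly

$$
1+(N-1)k .
$$

With $N=10$ and $k=4$, this single inequality needs 37 equalities. By Theorem 5.1, all sufficiently accurate convex approximations of the constraint need at least as many.

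## 9 Conclusion

We have obtained lower bounds for reformulations of a GNEP that keep its objective functions and feasible profiles and share only linear equalities. For nondegenerate linear inequalities, the slack formulation of Kubota and Fukushima is optimal. For the nonlinear constraint (7), a single equality suffices exactly in the separable case. For a positive definite quadratic term, the best semialgebraic reformulations are governed by the minimum ranks of $Q$ and $Q^{-1}$, and for generic $Q$ and many players of equal size both ranks are nearly full. These bounds do not apply to methods that change the objective functions, such as price-directed parametrizations. It remains open whether the formulas of Theorem 7.1 hold for every $Q$ when lifts that are not semialgebraic are admitted.
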